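# Optimal Estimation of Unnormalized Models Is Equivalent to Normalizing Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contrastive divergence comes within a constant factor of the Cramér–Rao bound when it is supplied with a good sampler. We prove a converse for all estimators of polynomial cost. If unnormalized exponential families can be estimated from i.i.d. data within any constant factor of the bound, then every unnormalized model is close in total variation to a normalized autoregressive model of polynomial size. On planted instances, attaining the bound is equivalent to this property. We then turn to worst-case instances. If the polynomial hierarchy is easy on average, one polynomial-time algorithm attains the bound on every i.i.d. instance. With covariates, attaining the bound is equivalent to approximate counting, class by class.

## 1 Introduction

The quality of an estimator is usually measured against the Cramér–Rao bound, which maximum likelihood attains in regular models. For *unnormalized* models, the likelihood involves a normalizing constant that can be NP-hard to approximate. Contrastive Divergence (CD) [2], score matching and noise-contrastive estimation were designed to avoid this constant. A basic question is how much statistical efficiency must be given up in exchange.

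Glaser, Huang and Gretton [1], sharpening Jiang et al. [3], showed that the loss can be small. In exponential families, averaged online CD has asymptotic risk at most four times the Cramér–Rao bound. Their chain length grows with the mixing time, so the method is cheap when the model is easy to sample.

It is not obvious that a sampler is needed. The statistician already holds exact samples from the true distribution, and may use any algorithm. The hardness of maximum likelihood [4, 5] does not settle the matter, since an efficient estimator need only agree with maximum likelihood to first order, on data drawn from the model.

**Contributions.** We identify the computational problem that statistical efficiency requires one to solve.

Our main result (Section 3) turns an estimator into a generative model. Suppose that the conclusion of [1] can be obtained at polynomial cost for all families, by any algorithm and with any constant in place of 4. Then every unnormalized model has a small autoregressive approximation, which can be sampled exactly and has an explicit normalized density. The estimator only has to work once the sample size exceeds an arbitrary fixed polynomial in the size of the model. On planted instances the implication becomes an equivalence.

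Section 4 treats worst-case instances. For i.i.d. data, we give an estimator that attains the bound on every instance, using only an average-case algorithm for the polynomial hierarchy. Proving statistical efficiency NP-hard would therefore resolve a major open problem in complexity theory. Covariates remove this obstacle: with them, statistical efficiency is equivalent to worst-case approximate counting.

## 2 Estimation in Unnormalized Exponential Families

**Conventions.** Cost is measured by the size of randomized Boolean circuits, counting inputs, outputs and gates. This covers all polynomial-time algorithms. The parameter $s\ge2$ is an *upper bound* on a size and may be enlarged, so $1/s$ stands for any inverse-polynomial accuracy. We write $c,C$ for positive absolute constants. Rounding errors in arithmetic and in sampling from explicit distributions can be made exponentially small, and are omitted.

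**Unnormalized and normalized models.** An *unnormalized model* is a circuit computing a nonzero function $w:\{0,1\}^d\to\mathbb N$. It defines the distribution proportional to $w$. An *autoregressive model* is a circuit computing conditional probabilities $q(x_i\mid x_{<i})$. It defines the distribution $\prod_i q(x_i\mid x_{<i})$.

**Exponential families.** A *family* is a circuit computing a weight $w(u,x)\in\mathbb N$ and a statistic $\phi(u,x)\in\mathbb R^p$, with dyadic coordinates and $\|\phi\|\le1$. It defines
$$p_{u,\psi}(x)=\frac{w(u,x)\,e^{\psi^\top\phi(u,x)}}{Z_u(\psi)},\qquad \mathcal I_u(\psi)=\mathrm{Cov}_{p_{u,\psi}}[\phi].$$
The *context* $u$ is known to the statistician. It may encode a graph, known couplings or observed evidence. A context is *regular* if $Z_u(0)>0$ and $\mathcal I_u(0)\succeq \mathrm{Id}/s$.

The *planted* distribution draws $u$ with probability proportional to $Z_u(0)$. It is the law of the context when the pair $(u,x)$ is drawn from the model $w$.

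**Statistical estimation.** An estimator receives $u$ and $X_1,\dots,X_n$ drawn i.i.d. from $p_{u,\psi^\star}$. It is *$K$-optimal at $u$* if
$$\mathbb E\|\hat\psi-\psi^\star\|^2\le K\,\frac{\mathrm{tr}(\mathcal I_u(\psi^\star)^{-1})}{n}\qquad\text{whenever }\|\psi^\star\|\le\tfrac12 .$$
Maximum likelihood is $(1+1/s)$-optimal at every regular context once $n\ge Cs^8$ (Lemma A.1). The question is thus purely computational.

## 3 Optimal estimation from i.i.d. data

### 3.1 Preliminaries and Assumptions

Each statement below asserts that there is a constant $a$ for which the claim holds for every $s$. The first is the guarantee of [1] at polynomial cost, with no condition on mixing.

**(W$_K$) Worst-case near-optimality.** For every family of size at most $s$ and every $n\ge s^a$, some estimator of size at most $n^a$ is $K$-optimal at every regular context.

**(E) Efficiency on planted instances.** For every family of size at most $s$ and every $n\ge s^a$, some estimator of size at most $n^a$ is $(1+1/s)$-optimal at every regular context outside a set of planted probability at most $1/s$.

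**(N) Normalization.** Every unnormalized model of size at most $s$ is within total variation $1/s$ of an autoregressive model of size at most $s^a$.

Two intermediate statements connect these. The first says that a ratio of normalizing constants can be estimated more accurately than by counting samples.

**(R) Ratio estimation.** Let a circuit of size at most $s$ decide membership in disjoint sets $S_u^0,S_u^1$. Write $S_u$ for their union and $\ell_u=\log(|S_u^1|/|S_u^0|)$. Draw $u$ with probability proportional to $|S_u|$, and then $n\ge s^a$ independent uniform elements of $S_u$. Some circuit of size at most $n^a$ maps these inputs to $\hat\ell$ with
$$\mathbb P\Big(|\ell_u|\le\tfrac14\ \text{ and }\ |\hat\ell-\ell_u|>\tfrac1{s\sqrt n}\Big)\le\tfrac1s .$$

**(U) Unique solutions.** Let a circuit of size at most $s$ decide whether $x\in W(v)$, and suppose $\mathbb E|W(v)|\le1$ for uniform $v$. Some circuit of size at most $s^a$ finds the element of $W(v)$ for every $v$ with $|W(v)|=1$, outside a set of uniform measure at most $1/s$.

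### 3.2 Results

**Theorem 3.1.** *The statements (E), (R), (U) and (N) are equivalent. For every constant $K$, (W$_K$) implies all four.*

Unnormalized models are used because they are thought to be more expressive than normalized ones. By Theorem 3.1, the Cramér–Rao bound is attainable on planted instances exactly when this advantage is at most polynomial. The theorem also shows that no general method can dispense with the samplers of [1]: if one did, every model would have a small sampler.

One expects (N) to be false. For example, an autoregressive model for the pairs $(f(x),x)$ inverts the function $f$ on average.

### 3.3 Proof of Theorem 3.1

**Step 1: from estimators to normalizing constants.** An efficient estimator must locate the parameter at which two parts of the sample space balance. A constant loss $K$ can be removed by taking powers of the two parts. Appendix B.1 proves the following.

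**Lemma 3.2.** *Each of (E) and (W$_K$) implies (R).*

**Step 2: from normalizing constants to unseen solutions.** This is the main step. To count more accurately than sampling allows, a circuit must respond to elements that are absent from its sample. We hide an unsolved instance among many others and read its solution from this response. The difficulty is that the instances must be about as numerous as the samples, while the model must be much smaller. We generate them from a short seed by a Nisan–Wigderson design [10].

**Lemma 3.3.** *(R) implies (U).*

*Proof.* We may assume that $s$ is large. Put $\varepsilon=1/s$. Let $E$ be any set of uniquely solvable instances of measure at least $\varepsilon$, and write $x(v)$ for the solution of $v\in E$.

We build a circuit of size $\mathrm{poly}(s)$ that solves a subset of $E$ of measure $1/\mathrm{poly}(s)$, with both polynomials independent of $E$. Applying this repeatedly to the unsolved instances, and running all the resulting circuits, proves (U).

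*The model.* A *puzzle* is a pair $z=(v,r)$, where $r$ has the length of a solution. Its length is $m\le s$. With inner products taken modulo 2, let
$$B(z)=2\langle r,x(v)\rangle-1\ \text{ if }v\in E,\qquad B(z)=0\ \text{ otherwise.}$$
Take a prime field $F$ with $s\le|F|\le2s$. The context is a bit array $u\in\{0,1\}^{[m]\times F}$. Each of the $N=|F|^h$ polynomials $j$ of degree less than $h$ selects the puzzle
$$z_j=(v_j,r_j)=(u_{i,j(i)})_{i\le m}.$$
For uniform $u$, each $z_j$ is uniform, and two puzzles share fewer than $h$ bits of $u$. Write $B_j=B(z_j)$.

Let $D=\lceil32N/\varepsilon\rceil$. For $\sigma\in\{0,1\}$, let $S_u^\sigma$ consist of $D$ dummy elements and all pairs $(j,x)$ with $x\in W(v_j)$ and $\langle r_j,x\rangle=\sigma$.

For all $h\le s$, these sets are decided by a circuit of size at most $s'$, a fixed polynomial in $s$ which we take to be at least $1100/\varepsilon^2$. Choose the least $h$ with $N\ge(s')^a$, where $a\ge1$ comes from (R). Then $h=O(1)$ and $N=\mathrm{poly}(s)$. Let $\hat\ell$ be the circuit given by (R) for size $s'$ and $n=N$.

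From now on $u$ is uniform and $\ell=\ell_u$. The total $Y=\sum_j|W(v_j)|$ has mean at most $N$. Since $|S_u|=2D+Y$, the probability of $u$ in (R) is at least half its uniform probability. Define
$$\tau=\frac{\varepsilon\sqrt N}{16D},\qquad G=\{Y\le D/4,\ |\hat\ell-\ell|\le\tau/2\}.$$
Our choices give $\tau/2\ge1/(s'\sqrt n)$ and $\tau/2\ge1/D$. Also $Y\le D/4$ implies $|\ell|\le1/4$. Hence
$$\mathbb P(G^c)\le 4N/D+2/s'\le\varepsilon/4.\tag{1}$$

*Unseen solutions.* Let $M=|S_u|$. Set $T_j=0$ if $B_j=0$, and otherwise
$$T_j=B_j\,(1-1/M)^{-n}\,\mathbb 1\{(j,x(v_j))\text{ is not in the sample}\}.$$
Then $|T_j|\le2$, $\mathbb E|T_j|=\mathbb E|B_j|\ge\varepsilon$ and $\mathbb ET_j^2\le2$. For $j\ne j'$,
$$\mathbb E[T_jT_{j'}\mid u]=B_jB_{j'}\big(1-(M-1)^{-2}\big)^n .$$
Suppose first that $|\mathbb EB_jB_{j'}|\le1/N$ for all $j\ne j'$. Then
$$\mathbb E\Big(\sum_jT_j\Big)^2\le2N+N^2\Big(\frac1N+\frac n{D^2}\Big)\le4N.\tag{2}$$

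Let $\ell_j$ be the log-ratio after deleting all pairs with index $j$. If $B_j\ne0$, then $\ell-\ell_j=B_j\kappa_j$ with $0<\kappa_j\le1/D$, and $\kappa_j\ge1/(2D)$ on $G$.

Let $g$ clip its argument to $[-\tau,\tau]$. Since $g$ is nondecreasing, the quantity
$$T_j\big(g(\hat\ell-\ell_j)-g(\hat\ell-\ell)\big)$$
is always nonnegative. On $G$ no clipping occurs, and it equals $|T_j|\kappa_j$. By (1), $\mathbb E[|T_j|\mathbb 1_G]\ge\varepsilon/2$. Summing over $j$ and using (2),
$$\sum_j\mathbb E\big[T_j\,g(\hat\ell-\ell_j)\big]\ \ge\ \frac{N\varepsilon}{4D}-2\tau\sqrt N\ =\ 2\tau\sqrt N.$$

Let $\hat\ell^{(j)}$ be the output of $\hat\ell$ on the context $u$ and a uniform sample from $S_u$ with index $j$ deleted. The factor multiplying $B_j$ in $T_j$ is the likelihood ratio of this sample. Therefore some $j$ satisfies
$$\mathbb E[B_jP]\ge1/N,\qquad\text{where } P=g(\hat\ell^{(j)}-\ell_j)/\tau\in[-1,1].$$
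If instead $|\mathbb EB_jB_{j'}|>1/N$ for some $j\neq j'$, the same inequality holds with $P=\pm B_{j'}$.

*Computing the predictor.* In both cases, $P$ can be computed in size $\mathrm{poly}(N)$ from $u$, random coins, and the following data for each $j'\ne j$:

- the value $B_{j'}$;
- the number of solutions of $v_{j'}$ on each side $\sigma$;
- $n$ independent uniform solutions of $v_{j'}$, if it has any.

By averaging, fix the bits of $u$ outside $z_j$ without lowering the correlation. Each other puzzle now takes at most $2^h\le N$ values as $z_j$ varies. Draw the data above in advance for each of these values. By averaging again, fix these tables and the coins. This gives a deterministic circuit $P(v,r)$ of size $\mathrm{poly}(N)$ with $\mathbb E[BP]\ge1/N$.

Consequently, a set of $v\in E$ of measure at least $1/(2N)$ satisfies $\mathbb E_r[B(v,r)P(v,r)]\ge1/(2N)$. For each such $v$, the Goldreich–Levin algorithm lists $x(v)$ with probability at least $1/2$, and the circuit for $W$ recognizes it. Fixing the coins, we solve a subset of $E$ of measure at least $1/(4N)$. ∎

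**Step 3: from unique solutions to conditionals, and back.** Hashing reduces the number of completions of a typical prefix to a search for unique solutions. An autoregressive model, in turn, supplies the likelihood gradient at typical contexts. The next lemma, proved in Appendix B.2, closes the cycle and completes the proof of Theorem 3.1.

**Lemma 3.4.** *(U) implies (N), and (N) implies (E).*

## 4 Optimal estimation in the worst case

### 4.1 I.i.d. data: average-case algorithms suffice

One might expect (W$_K$) to be NP-hard, as maximum likelihood is. We show that it follows from an assumption about uniformly random inputs only.

**Assumption H.** Every language in the polynomial hierarchy has a deterministic polynomial-time algorithm that, at each input length, answers correctly on at least $3/4$ of the strings and abstains on the rest.

This is a consequence of the standard hypothesis $\mathsf{DistPH}\subseteq\mathsf{AvgP}$.

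**Theorem 4.1.** *Under Assumption H, there are a constant $a$ and one randomized polynomial-time algorithm with the following property. It receives $s$, a family of size at most $s$, a context $u$, and $n\ge s^a$ samples from $p_{u,\psi^\star}$. Whenever $\|\psi^\star\|\le s$ and $\mathcal I_u(\psi^\star)\succeq\mathrm{Id}/s$,*
$$\big(\mathbb E\|\hat\psi-\psi^\star\|^2\big)^{1/2}\le\sqrt{\frac{\mathrm{tr}(\mathcal I_u(\psi^\star)^{-1})}{n}}+s^Cn^{-2/3}\log n .$$
*In particular, (W$_K$) holds for every $K>1$, and so does (N).*

The proof is in Appendix C. The estimator runs no Markov chain and never evaluates the likelihood. It measures the entropy of slightly tilted subsamples, and uses the fact that $-\psi$ is the gradient of the entropy with respect to the mean statistic. Passing from random to worst-case inputs costs about as many bits as the description of the model, and this cost is shared among $n$ observations.

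We do not suggest that Assumption H is true. The theorem shows that ruling out (W$_K$) from the worst-case hardness of NP would also derive the average-case hardness of the polynomial hierarchy from it. That implication is open, and the version for $\mathsf{NP}\not\subseteq\mathsf{BPP}$ has no relativizing proof [15].

### 4.2 Covariates: equivalence with approximate counting

When each observation has its own context, the cost of the description is no longer shared. We then obtain a worst-case equivalence for individual classes.

Let $\mathcal F$ be a set of descriptions $u$ of nonzero weight functions $w_u:\{0,1\}^d\to\mathbb Q_{\ge0}$, computable in polynomial time, with $d\le|u|$. Let $Z_u=\sum_xw_u(x)$. We assume that $\mathcal F$ is closed under three polynomial-time operations.

1. *Powers:* taking any number of independent copies.
2. *Fields:* multiplying by $\prod_i\lambda_i^{x_i}$, for positive rationals $\lambda_i$.
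3. *Switches:* given $u$ and a rational $\lambda>0$, forming a model with a distinguished bit $\sigma$ (a coordinate or its complement). The event $\sigma=1$ has weight $Z_u$, the event $\sigma=0$ has weight $\lambda$, and the law given $\sigma=0$ can be sampled in polynomial time.

A *regression problem* of size $s$ consists of $u_1,\dots,u_n\in\mathcal F$ and affine statistics $\phi_t$ with $\|\phi_t\|\le1$, each described by at most $s$ bits. The observations are independent, with $X_t\propto w_{u_t}e^{\psi^{\star\top}\phi_t}$. Regularity and $K$-optimality are defined as before, using the average Fisher information. An estimator is one circuit for each $(s,n)$, which reads the problem and the data.

**Theorem 4.2.** *For every such class, the following are equivalent.*

*(i) Circuits of size $\mathrm{poly}(|u|,1/\varepsilon)$ approximate $Z_u$ within a factor $1+\varepsilon$, for all $u\in\mathcal F$.*

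*(ii) For some $a$ and all $n\ge s^a$, an estimator of size $n^a$ is $(1+1/s)$-optimal on all regular problems.*

*(iii) The same holds with $K$-optimality, for some constant $K$.*

*(iv) The same holds with only the guarantee that the risk is at most $1/100$.*

The proof is in Appendix D. Two examples show its range.

For hard-core models with arbitrary activities, a switch is a new vertex joined to all others. Approximate counting is NP-hard here [18] and is possible with an oracle in the polynomial hierarchy [16]. Near-optimal regression is therefore possible **if and only if $\mathsf{NP}\subseteq\mathsf{P/poly}$**.

On bipartite graphs, a switch is a new vertex joined to all of one side. Near-optimal regression is then equivalent to the weighted form of #BIS [18], a problem that is neither known to be tractable nor known to be NP-hard.

## 5 Related Work

The starting point of this paper is the near-optimality theorem of [1]. Efficiency losses are known for particular methods, including score matching [6] and noise-contrastive estimation [7]. Pabbaraju et al. [8] give a family in which score matching has polynomial guarantees although likelihood computations are NP-hard. Montanari [4] and Bresler, Gamarnik and Shah [5] prove hardness for estimators that see only the sufficient statistic. Our estimators see all the data.

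Bogdanov, Mossel and Vadhan [19] show that distinguishing Markov random fields with hidden nodes is hard. Blanc et al. [20] base computational–statistical tradeoffs in PAC learning on NP-hardness. Risteski and Vuong [21] show that learning to sample Ising models can be cryptographically hard. Lin et al. [9] separate energy-based from autoregressive models under worst-case notions of approximation; (N) is the total-variation version of their question. Theorem 4.2 is modeled on the equivalence of counting and sampling [17].

Several of our tools are borrowed. That accuracy beyond the sampling error permits reconstruction comes from the privacy literature [13, 25]. The design and its lookup tables are from [10], and the hashing in Lemma 3.4 follows Impagliazzo and Levin [12]. Lemma C.1 adapts Hirahara's language-compression argument [14]; Hirahara and Nanashima [15] obtained worst-case PAC learners from a similar assumption. Estimating entropy by compression is used in physics [24], and the minimax step in Appendix D is that of the hard-core lemma [26].

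## 6 Discussion

We have shown that statistical efficiency at polynomial cost is equivalent to normalization for planted i.i.d. instances, and to approximate counting in the presence of covariates.

Three limitations remain. The converse reductions use advice, so the equivalences concern circuits rather than uniform algorithms. Theorem 3.1 concerns all unnormalized models at once, and does not produce a sampler from an estimator for a single family. Finally, the worst-case i.i.d. statement (W$_K$) is placed between Assumption H and (N), and we do not know whether it is equivalent to either.

---

# Supplementary Material

Appendix A collects the tools we use. Appendix B completes the proof of Theorem 3.1. Appendices C and D prove Theorems 4.1 and 4.2.

## A Auxiliary Tools

We use four published results.

- **Van Trees [22].** Let $\theta$ have density $\delta^{-1}\cos^2(\pi\theta/2\delta)$ on $[-\delta,\delta]$. Given $n$ Bernoulli variables with log-odds $\theta$, every estimator of $\theta$ has mean squared error at least $(n/4+\pi^2/\delta^2)^{-1}$.
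- **Goldreich–Levin [11].** Given oracle access to $P:\{0,1\}^d\to[-1,1]$, one can compute a list in time $\mathrm{poly}(d,1/\gamma)$ that, with probability at least $1/2$, contains every $x$ with $|\mathbb E_rP(r)(-1)^{\langle r,x\rangle}|\ge\gamma$.
- **Leftover hash lemma [23].** If $X$ is uniform on a set $\mathcal B$ of binary vectors and $A$ is an independent uniform binary matrix with $k$ rows, then $(A,AX)$ is within total variation $\frac12\sqrt{2^k/|\mathcal B|}$ of uniform.
- **Stockmeyer [16].** The number of inputs accepted by a circuit can be approximated within a factor $1+\varepsilon$ in deterministic time polynomial in its size and $1/\varepsilon$, with an oracle in the polynomial hierarchy.

**Lemma A.1.** *Consider a regular i.i.d. or regression problem of size $s$, with $n\ge Cs^8$. The maximum likelihood estimator over the unit ball is $(1+1/s)$-optimal. The same holds for $O(s\log n)$ steps of projected gradient descent, if with probability $1-n^{-2}$ all gradients of the average log-likelihood are computed within $c/(sn)$.*

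*Proof.* Let $\mathcal I(\psi)$ be the average information. On the unit ball, densities are within a factor $e^2$ of those at $\psi=0$. Hence $e^{-2}s^{-1}\mathrm{Id}\preceq\mathcal I(\psi)\preceq\mathrm{Id}$. Third derivatives of $\log Z$ are bounded by a constant.

The average score $\xi$ at $\psi^\star$ has covariance $\mathcal I(\psi^\star)/n$, and $\mathbb E\|\xi\|^4\le C/n^2$. Strong convexity gives $\|\hat\psi-\psi^\star\|\le e^2s\|\xi\|$. If this bound is less than $1/2$, the maximizer is interior, and Taylor's formula gives
$$\|\hat\psi-\psi^\star-\mathcal I(\psi^\star)^{-1}\xi\|\le Cs^3\|\xi\|^2.$$
Otherwise $\|\xi\|\ge c/s$, and the same inequality follows from the triangle inequality. The root mean squared error is thus at most $\sqrt{\mathrm{tr}(\mathcal I(\psi^\star)^{-1})/n}+Cs^3/n$. The trace is at least 1, which proves the first claim.

A projected gradient step of size 1 contracts distances by $1-e^{-2}/s$. The inexact iteration therefore adds $O(1/n)$ to the root mean squared error. ∎

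## B Proofs for i.i.d. data

### B.1 Proof of Lemma 3.2

Fix $u$ with $|\ell_u|\le1/4$. Each side $S_u^\sigma$ has probability more than $0.43$. Except with probability $Ce^{-cn}$, each side therefore receives at least $n/3$ samples. Given which side each sample falls on, the samples are independent and uniform within their sides.

*Assume (E).* Take the family with weight 1 on $S_u$ and statistic $\sigma$. Its planted distribution is the one in (R), and $u$ is regular. At parameter $\psi$, the log-odds of $\sigma$ is $\theta=\psi+\ell_u$.

Apply (E) with size bound $s'=C_0s^3$ and $n'=\lfloor n/3\rfloor\ge(s')^3$ observations. Suppose that $u$ is outside the exceptional set.

Draw $\theta$ from the van Trees prior with $\delta=1/s'$, and draw $n'$ labels with log-odds $\theta$. Attach to each label an unused sample from that side. This produces exact data at $\psi^\star=\theta-\ell_u\in[-\frac12,\frac12]$, without knowledge of $\ell_u$. The inverse information is $4\cosh^2(\theta/2)$, so
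$$\mathbb E(\hat\psi+\ell_u-\theta)^2\le(1+1/s')(1+\delta^2)\,4/n'.$$

Let $\bar\theta$ be the posterior mean of $\theta$. It depends only on the number of labels equal to 1, and can be tabulated. Set $\hat\ell=\bar\theta-\hat\psi$. By orthogonality and the van Trees inequality,
$$\mathbb E(\hat\ell-\ell_u)^2=\mathbb E(\hat\psi+\ell_u-\theta)^2-\mathbb E(\bar\theta-\theta)^2\le\frac C{s'n}.$$
Markov's inequality gives (R) when $C_0$ is large enough.

*Assume (W$_K$).* Let $k=\lceil C_0Ks^3\rceil$ and $n\ge k^3$. Except with probability $Ce^{-ck}$, the empirical log-ratio $\tilde\ell$ of the two sides is within $1/(4k)$ of $\ell_u$. Choose positive integers $\lambda_0,\lambda_1$ of $O(k)$ bits with $|\log(\lambda_1/\lambda_0)+k\tilde\ell|\le1/4$.

Take the family with context $(u,\lambda_0,\lambda_1)$, weight $\lambda_\sigma$ on each element of $(S_u^\sigma)^k$, and statistic $\sigma$. Its two sides are equally likely at
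$$\psi^\star=-k\ell_u-\log(\lambda_1/\lambda_0)\in[-\tfrac12,\tfrac12].$$
In particular, the context is regular. Fair labels, each attached to $k$ unused samples from its side, give $n'=\lfloor n/3k\rfloor$ exact observations at $\psi^\star$.

Set $\hat\ell=-(\hat\psi+\log(\lambda_1/\lambda_0))/k$. Once $n$ is a large enough polynomial in $s$, its mean squared error is at most
$$\frac{4K}{n'k^2}\le\frac{24K}{kn}.$$
Markov's inequality again gives (R). ∎

### B.2 Proof of Lemma 3.4

*(U) implies (N).* A model $w$ is the marginal of the uniform distribution on $\{(x,k):0\le k<w(x)\}$. It therefore suffices to treat the uniform distribution on a set $S\subseteq\{0,1\}^d$ decided by a circuit. Let $S_y$ be the set of elements with prefix $y$. We estimate $|S_y|$ from below.

Fix $\varepsilon>0$, and set $L=\lceil\log_2|S|\rceil$ and $b=\lceil\log_2(2/\varepsilon)\rceil$. For each prefix length $i$ and each $0\le l\le L+b$, consider instances $v=(A,z,A',z')$ with
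$$W(v)=\{x\in S:\ Ax_{\le i}=z,\ A'x=z'\}.$$
Here $A'$ is a binary matrix with $l$ rows, and $A$ has $L+2b-l$ rows. Then $\mathbb E|W(v)|\le1$. Take a solver from (U) with exceptional measure at most $\varepsilon2^{-2b-1}/(L+b+1)$.

For a prefix $y$ of length $i$, run this solver on $v=(A,Ay,A',z')$, with $A,A',z'$ uniform. Let $\pi_l(y)$ be the probability that it returns an element of $W(v)\cap S_y$. Then
$$2^l\pi_l(y)=\sum_{x\in S_y}\mathbb P\big(\text{the solver returns }x\text{ on }(A,Ay,A',A'x)\big)\le|S_y|.\tag{3}$$

Now let $x$ be uniform in $S$, let $y=x_{\le i}$, and take $l=l(y)=\lceil\log_2|S_y|\rceil+b$. The solver can fail to return $x$ in two ways.

- The instance has a second solution. This has probability at most $|S_y|2^{-l}+|S|2^{-L-2b}\le\varepsilon$.
- The instance is uniquely solvable but exceptional. Each such instance arises with at most $2^{L+2b}/|S|\le2^{2b+1}$ times its uniform probability. Summed over $l$, this has probability at most $\varepsilon$.

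Estimate all the $\pi_l(y)$ within $\gamma=\varepsilon2^{-b}$ by repeated trials. By Hoeffding's inequality and a union bound, one fixed choice of polynomially many coins works for all $y$ and $l$. Set
$$\nu(y)=\max_l\,2^l(\hat\pi_l(y)-\gamma)_+ .$$
By (3), $\nu(y)\le|S_y|$ for every $y$. Since $2^{l(y)}\le2^{b+1}|S_y|$, we also have
$$\mathbb E\big[1-\nu(x_{\le i})/|S_{x_{\le i}}|\big]\le2\varepsilon+2\gamma\,2^{b+1}=6\varepsilon.$$

Define $q(\sigma\mid y)=\nu(y\sigma)/(\nu(y0)+\nu(y1))$, and use a fair bit if the denominator vanishes. Then $q(\sigma\mid y)\ge\nu(y\sigma)/|S_y|$. The expected total variation between $q(\cdot\mid y)$ and the true conditional is thus at most $6\varepsilon$. Coupling one coordinate at a time bounds the total variation of the joint laws by $6d\varepsilon$. Take $\varepsilon=1/(6ds)$.

*(N) implies (E).* Apply (N) to $w(u,x)$, with the coordinates of $u$ first and accuracy $n^{-3}$. Under the planted distribution, the mean total variation between $q(\cdot\mid u)$ and $p_{u,0}$ is at most $2n^{-3}$. It is therefore at most $2sn^{-3}$ outside a set of planted probability $1/s$.

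At the remaining regular contexts, use
$$\nabla\log Z_u(\psi)=\frac{\mathbb E_{p_{u,0}}[\phi\,e^{\psi^\top\phi}]}{\mathbb E_{p_{u,0}}[e^{\psi^\top\phi}]}.$$
On the unit ball, both integrands are bounded and the denominator is at least $1/e$. Polynomially many fresh draws from $q(\cdot\mid u)$ thus give the accuracy required by Lemma A.1. ∎

## C Proof of Theorem 4.1

We first show that one random element reveals the size of a set, up to the length of its description.

**Lemma C.1.** *Let $S_{y,m}\subseteq\{0,1\}^m$ be sets whose membership is decidable in time $\mathrm{poly}(|y|+m)$. Under Assumption H, an algorithm given $b=|y|$ and one uniform $X\in S_{y,m}$ estimates $\log_2|S_{y,m}|$ within $b+\log_2(1/\eta)+4$, with probability at least $1-2\eta$. It runs in time $\mathrm{poly}(b,m,\log(1/\eta))$.*

*Proof.* Stockmeyer's algorithm gives a number $\lambda(y,m)$ between $\log_2|S_{y,m}|$ and $\log_2|S_{y,m}|+2$. Consider the language of pairs $(A,z)$, with $A$ a binary $k\times m$ matrix, such that
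$$z=AX'\ \text{ for some }y'\in\{0,1\}^b\text{ with }\lambda(y',m)\le k-b-2\text{ and some }X'\in S_{y',m}.$$
Pad the pairs with ignored bits, so that their length is at least $b$ and determines $(b,k,m)$. The language lies in the polynomial hierarchy. Its density is at most $2^b2^{k-b-2}/2^k=1/4$. The algorithm of Assumption H therefore answers "no" on at least half of all strings.

Let $\rho_k(X)$ be the probability of "no" on $(A,AX)$, over uniform $A$ and padding.

If $X\in S_{y,m}$ and $k\ge\log_2|S_{y,m}|+b+4$, then $(A,AX)$ is always in the language. The algorithm never errs, so $\rho_k(X)=0$.

On the other hand, fewer than $2^{k+2}$ strings $X$ have $\rho_k(X)<1/4$. Otherwise the leftover hash lemma would make the average of $\rho_k$ over these strings at least $1/4$. Put $k_0=\lfloor\log_2(\eta|S_{y,m}|)\rfloor-2$. If $k_0\ge1$, then $\rho_{k_0}(X)\ge1/4$ with probability at least $1-\eta$.

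Run $O(\log(1/\eta))$ trials for each $1\le k\le m$. Output the largest $k$ that produces a "no", or 0 if there is none. With probability at least $1-2\eta$, the output lies between $k_0$ and $\log_2|S_{y,m}|+b+4$. ∎

We now drop $u$ from the notation, and write $\Lambda=\log Z$, $\mathcal I=\mathcal I(\psi^\star)$ and $n'=\lfloor n/2\rfloor$.

**Step 1: measuring entropy.** Suppose we have $n'$ samples $x_t$ from $p_\psi$, for an unknown $\psi$. Let $T=\sum_t\phi(x_t)$ and $\mu=T/n'$. Attach to each $x_t$ a uniform integer $0\le k_t<w(x_t)$. Given $T$, the result is uniform on
$$S_T=\Big\{(x_t,k_t)_{t\le n'}:\ k_t<w(x_t),\ \sum_t\phi(x_t)=T\Big\}.$$
This set is described by the family, the context, $n'$ and $T$. These take $b=O(s^2+s\log n)$ bits. Moreover,
$$\mathbb P_\psi(T)=|S_T|\,e^{\psi^\top T-n'\Lambda(\psi)}.$$
There are at most $2^b$ values of $T$. With probability at least $1-n^{-2}$, the observed value therefore satisfies $2^{-b}n^{-2}\le\mathbb P_\psi(T)\le1$. Lemma C.1 with $\eta=n^{-2}$ then yields a number
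$$F=\Lambda(\psi)-\psi^\top\mu+O(b/n)\tag{4}$$
with probability $1-O(n^{-2})$.

**Step 2: tilting the data.** Let $\kappa=n^{-1/3}$. For each $i\le p$ and each sign, keep $X_t$ with probability $e^{\pm\kappa\phi_i(X_t)-\kappa}$. The kept points are i.i.d. from $p_{\psi^\star\pm\kappa e_i}$, and at least $n'$ are kept except with exponentially small probability.

Apply Step 1 to the first $n'$ kept points, obtaining a mean $\mu^{i,\pm}$ and a number $F^{i,\pm}$. Let $\bar\mu$ be the mean of $\phi$ over all the data. Define a matrix $M$ and a vector $v$ by
$$M_{ij}=\frac{\mu_j^{i,+}-\mu_j^{i,-}}{2\kappa},\qquad v_i=\bar\mu_i-\frac{\mu_i^{i,+}+\mu_i^{i,-}}2-\frac{F^{i,+}-F^{i,-}}{2\kappa}.$$
The estimator is the projection of $M^{-1}v$ onto the ball of radius $s$, or 0 if $M$ is singular.

**Step 3: bounding the error.** Let $\xi=\bar\mu-\nabla\Lambda(\psi^\star)$. By Hoeffding's inequality and a union bound, the following hold with probability $1-O(s^2n^{-2})$: (4) is valid for all $2p$ subsamples, and every coordinate of every mean above is within $C\sqrt{\log n/n}$ of its expectation.

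On this event, substituting (4) and expanding $\Lambda$ around $\psi^\star$ gives, entry by entry,
$$v=M\psi^\star+\xi+O\Big(\kappa^2+\frac b{n\kappa}\Big),\qquad M=\mathcal I+O\big(n^{-1/6}\sqrt{\log n}\big).$$
For $n\ge s^a$ with $a$ large, we have $\|M^{-1}\|\le2s$. Hence
$$\|M^{-1}v-\psi^\star-\mathcal I^{-1}\xi\|\le s^Cn^{-2/3}\log n.$$
Projection does not increase the error, and off this event the error is at most $2s$. Since $\mathbb E\|\mathcal I^{-1}\xi\|^2=\mathrm{tr}(\mathcal I^{-1})/n$, the bound follows.

At a regular context, $\mathcal I(\psi^\star)\succeq\mathrm{Id}/(es)$ for $\|\psi^\star\|\le1/2$, and $\mathrm{tr}(\mathcal I^{-1})\ge1$. This gives (W$_K$) for every $K>1$, and Theorem 3.1 gives (N). ∎

## D Proof of Theorem 4.2

Assume (i). By closure under fields, each log-partition function can be computed to any inverse-polynomial accuracy. Finite differences give its gradient, and Lemma A.1 gives (ii). The implications from (ii) to (iii) to (iv) are immediate, after increasing $a$. It remains to show that (iv) implies (i).

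Consider pairs $(u,\lambda)$ of length at most $s_0$, and write $z=Z_u/\lambda$. Call a pair *balanced* if $\frac12\le z\le1$, and *light* if $z\le1/(200n)$. Here $s=\mathrm{poly}(s_0)$ is large and bounds the size of the switched models, and $n=\lceil s^a\rceil$. We use the statistic $\phi=\sigma$, so that
$$\mathbb P_\psi(\sigma=1)=\frac z{e^{-\psi}+z}.$$

**Step 1: separating any two distributions.** Let $D_1$ and $D_0$ be arbitrary distributions on balanced and light pairs. For $\psi=\pm\frac12$, draw the covariates independently from
$$\tfrac18(e^{-\psi}+z)\,D_1+\gamma_\psi D_0,$$
where $\gamma_\psi>0$ makes the total mass 1. Then draw the observations at parameter $\psi$.

Balanced pairs have total mass at least $1/8$, and each has information at least $2/9$ at $\psi=0$. The problem is therefore regular with probability at least $0.99$. On regular problems, the sign of $\hat\psi$ is wrong with probability at most $0.04$.

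Modify the data so that light pairs always have $\sigma=0$. This changes the law of the whole sample by at most $0.01$ in total variation. Let $\mu^\sigma$ be the law of an observation given its covariate and $\sigma$, which does not depend on $\psi$. One modified data point has law
$$Q_\psi=\tfrac18\,zD_1\otimes\mu^1+\tfrac18e^{-\psi}D_1\otimes\mu^0+\gamma_\psi D_0\otimes\mu^0 .$$
The first term is the same for both values of $\psi$. Consequently,
$$Q_{-1/2}-Q_{1/2}=\tfrac18\big(e^{1/2}-e^{-1/2}\big)\big(D_1\otimes\mu^0-D_0\otimes\mu^0\big).\tag{5}$$

The event $\hat\psi<0$ is more likely under $Q_{-1/2}^{\otimes n}$ than under $Q_{1/2}^{\otimes n}$, by at least $1/2$. Change the $n$ factors one at a time. Some position, together with fixed values of the other $n-1$ data points, retains a gap of at least $1/(2n)$.

Since $\mu^0$ can be sampled, (5) gives a circuit of size $\mathrm{poly}(n)$ that reads only $(u,\lambda)$. Its acceptance probabilities under $D_1$ and $D_0$ differ by at least $1/(2n)$, in favor of $D_1$. Its coins can be fixed by averaging.

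**Step 2: separating all pairs.** Step 1 applies to every $(D_1,D_0)$. By the minimax theorem, some distribution over circuits has a gap of at least $1/(2n)$ between every balanced pair and every light pair. Draw $O(n^2s_0)$ of these circuits and threshold their average. By Hoeffding's inequality and a union bound, some outcome accepts all balanced pairs and rejects all light pairs.

**Step 3: counting.** We have $|\log Z_u|\le\mathrm{poly}(|u|)$. Start from an upper bound $\lambda\ge Z_u$, and halve $\lambda$ until the circuit accepts $(u,\lambda)$. It rejects while the pair is light, and accepts at the latest when the pair is balanced. At that point,
$$\frac\lambda{200n}<Z_u\le\lambda.$$
This determines $Z_u$ within a factor $\mathrm{poly}(|u|)$. Apply it to $r$ independent copies of $u$ and take the $r$-th root. The factor becomes $\mathrm{poly}(r|u|)^{1/r}$, which is at most $1+\varepsilon$ for some $r=\mathrm{poly}(|u|,1/\varepsilon)$. This proves (i). ∎
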